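\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\def\x{{\bf x}}\def\y{{\bf y}}\def\v{{\bf v}}\def\u{{\bf u}}\def\z{{\bf z}}
\def\p{{\bf p}}\def\w{{\bf w}}\def\g{{\bf g}}
\def\bb{{\bf b}}\def\ba{{\bf a}}\def\br{{\bf r}}\def\bm{{\bf m}}
\def\mR{{\mathbb R}}\def\mE{{\mathbb E}}\def\mP{{\mathbb P}}
\def\Var{\operatorname{Var}}
\newtheorem{theorem}{Theorem}

\title{Sparse linear regression -- the exact limit of CLuP-type schemes\\ under Gaussian designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{{\bf Abstract}}\vspace*{0.1in}

Stojnic's controlled loosening-up (CLuP) approaches the ideal maximum-likelihood (ML) error of sparse regression through a sequence of convex programs. We determine how far schemes of this kind can go. The design $A$ is i.i.d. Gaussian of size $m\times n$ with $m/n\to\alpha$, the noise is Gaussian with fixed positive variance, and the coefficients are i.i.d. with finite variance. A scheme has unlimited computing power but reaches $A$ only through calls. A call is an exact matrix-vector product, or a program $\min_\u f(\u)+g(A\u)$ with arbitrary, adaptively chosen convex $f$ and $g$. Programs are answered by an explicit randomized solver whose precision may be exponentially many digits. We prove that for every $\gamma>0$ there is $c>0$ such that $cn$ calls cannot bring the mean square error below $e_*-\gamma$. For all but countably many noise levels, $e_*$ is the error that Bayes approximate message passing approaches with a bounded number of products. Such a barrier was previously known for one convex program and for a bounded number of first-order steps. As consequences we obtain, for these schemes, the exact sampling threshold for achieving the ideal ML at low noise and the exact worst-case noise sensitivity.

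\vspace*{0.2in}\noindent{\bf Index Terms: Sparse regression; CLuP; Ideal ML; Convex programming; Oracle complexity}.

\section{Introduction}

Our subject is the linear model
\begin{equation}\label{eq:model}
\y=A\x_{sol}+\sigma\v .
\end{equation}
The matrix $A\in\mR^{m\times n}$ has i.i.d. ${\cal N}(0,1/n)$ entries, with $m/n\to\alpha\in(0,\infty)$. The vector $\v$ is standard normal and $\sigma>0$ is fixed. The entries of $\x_{sol}$ are i.i.d. from a law $P$ of finite positive variance, and $A,\v,\x_{sol}$ are independent. An estimate $\hat\x$ is judged by
\[
\delta^2(\hat\x)=\|\hat\x-\x_{sol}\|^2/n .
\]
Unmarked norms are Euclidean or operator norms. Dividing the coefficients by $\sqrt n$ gives the scaling of \cite{Sto20}.

The model is sparse when $P(\{0\})=1-\beta$, so that $\x_{sol}$ has $k\approx\beta n$ nonzero entries. The \emph{exact ML} minimizes $\|\y-A\x\|$ over $k$-sparse vectors. The \emph{ideal ML} is least squares on the true support, and for $\alpha>\beta$ it has $\delta^2\to\sigma^2\beta/(\alpha-\beta)$. The worst-case error of the optimally tuned LASSO is $\sigma^2\alpha_w/(\alpha-\alpha_w)$, where $\alpha_w=\alpha_w(\beta)>\beta$ is the $\ell_1$ phase transition \cite{DMM11,Sto13}.

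\subsection{Sparse ML regression through convex programs}

The CLuP of \cite{Sto20} replaces the single LASSO by a sequence of convex programs, each tilted toward the preceding solution. Its analysis there predicts the ideal ML error as $\sigma\to0$ for signals with equal nonzero entries, and its worked example has $\alpha>\alpha_w$. That paper leaves other amplitude laws and more elaborate versions of the scheme for later work. Reweighted $\ell_1$ \cite{CWB08} and difference-of-convex methods \cite{YLHX15} are built in the same way. We ask what the best scheme of this kind can do. Can it achieve the ideal ML whenever $\alpha>\beta$? If it cannot, where exactly does it stop?

The natural candidate for the answer comes from approximate message passing (AMP) \cite{DMM09,BM11}. For independent $X\sim P$ and $N\sim{\cal N}(0,1)$, set
\begin{equation}\label{eq:F}
M_P(s)=\mE\big(X-\mE[X\,|\,\sqrt sX+N]\big)^2,\qquad F(e)=M_P\Big(\frac{\alpha}{\sigma^2+e}\Big),
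\end{equation}
\begin{equation}\label{eq:estar}
e_*=\sup\{e\ge0:F(e)>e\},\qquad e_{amp}=\max\{e\ge0:F(e)\ge e\}.
\end{equation}
The function $M_P$ is positive, continuous and strictly decreasing. Hence $e_*(\sigma)\le e_{amp}(\sigma)\le e_*(\sigma')$ for $\sigma<\sigma'$, and $e_*=e_{amp}$ for all but countably many $\sigma$. Bayes AMP approaches the error $e_{amp}$. Celentano and Montanari \cite[Conjecture 1.1]{CM22} state the conjecture that no polynomial-time algorithm does better.

Two lines of work on this conjecture are closest to ours. The first concerns a \emph{single} convex program. The barrier is proved in \cite{CM22} for least squares with a symmetric convex penalty, and \cite{TYR26} treats rotationally invariant designs. The second concerns first-order methods that run for a number of steps \emph{independent of $n$} \cite{CMW20,MW22}. Neither covers an adaptive sequence of convex programs, or a first-order method whose running time grows with $n$.

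Other results describe particular procedures. State evolution has been developed for iterations with saddle-point steps \cite{CCPV25} and for long runs of specific AMP algorithms \cite{LW24}. Replica-symmetric nonconvex objectives are analyzed in \cite{VDRGK25}. Lower bounds on adaptive matrix-vector products are known for eigenvectors and linear systems \cite{SER18,BHSW20}.

Our main result is Theorem \ref{thm:main}. In the model (\ref{eq:model}) it says the following.
\begin{quote}
\emph{For every $\gamma>0$ there is $c>0$ such that, with probability tending to one, a scheme using at most $cn$ matrix-vector products and convex programs has $\delta^2\ge e_*-\gamma$. The programs are answered by the solver of Section \ref{sec:basic}, to any precision of at most $e^{cn}$ digits.}
\end{quote}
The penalties and losses need not be separable, symmetric, smooth or efficiently computable. The rule that selects the next call need not be continuous. The order $n$ is the best possible, since $m$ products reveal $A$. This proves the conjecture, away from the exceptional noise levels, for this class of schemes. It does not prove it for all polynomial-time algorithms. Theorem \ref{thm:ideal} then answers the questions about the ideal ML.

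The proof does not follow the iterates. It shows that after any $cn$ calls the likelihood of the signal is essentially a function of its norm and of a few linear forms. Since a posterior must average to the prior, this forces the posterior to be that of a scalar Gaussian channel. The outcome is an interval of errors that no scheme can occupy. A ridge path then shows that a convex program cannot jump over the interval.

Several ingredients have precedents. Gaussian conditioning on products is used in \cite{Bol14,BM11}. The density of the solution of a randomly tilted convex program appears in \cite{CMS11,TPMBT16}. Product approximations of low-complexity Gibbs measures are the subject of \cite{CD16,Aus19}. Combining a forbidden interval with a continuous path is the pattern of overlap gap arguments \cite{GZ22}, and \cite{CM22} also deforms a convex program by a quadratic term.

Sections \ref{sec:basic} and \ref{sec:large} define the schemes and recall what products achieve. Sections \ref{sec:found} and \ref{sec:ult} prove the lower bound. Section \ref{sec:ideal} applies it to the ideal ML.

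\section{CLuP-type schemes -- sparse ML regression}

\subsection{Basic CLuP and its general form}\label{sec:basic}

Given a unit vector $\x^{(t)}$, a step of the CLuP in \cite{Sto20} solves
\begin{equation}\label{eq:clup}
\min_\u\ -(\x^{(t)})^T\u+c_{\ell_1}\|\u\|_1\qquad\mbox{subject to}\qquad\|\y-A\u\|\le r
\end{equation}
and normalizes the solution. This is an instance of
\begin{equation}\label{eq:prog}
\min_\u\ f(\u)+g(A\u),
\end{equation}
with $f$ and $g$ closed, proper and convex. Write $\p=(\u,\z)\in\mR^n\times\mR^m$ for a primal-dual pair. Put $h(\p)=f(\u)+g^*(\z)$ and $S_A\p=(A^T\z,-A\u)$, so that $S_A$ is skew-symmetric. The optimality conditions of (\ref{eq:prog}) are
\begin{equation}\label{eq:kkt}
0\in\partial h(\p)+S_A\p .
\end{equation}

\paragraph{The solver.}
Fix a precision $\epsilon\in(0,1]$. Let $h_\epsilon(\p)=\min_{\p'}\{h(\p')+\|\p-\p'\|^2/(2\epsilon)\}$ be the Moreau envelope, and let $\Phi=h_\epsilon+\frac\epsilon2\|\cdot\|^2$. The solver draws a fresh standard normal $\w\in\mR^{n+m}$ and returns the solution $\p$ of
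\begin{equation}\label{eq:solver}
T(\p)=\epsilon\w,\qquad T(\p)\triangleq\nabla\Phi(\p)+S_A\p .
\end{equation}
The map $T$ is $\epsilon$-strongly monotone and $(\epsilon^{-1}+\epsilon+\|A\|)$-Lipschitz. It is therefore a bi-Lipschitz bijection, and $\p$ is well defined.

This solves (\ref{eq:prog}) with backward error of order $\epsilon$. Indeed, suppose that $\p_0$ satisfies (\ref{eq:kkt}), and put $\p_1=\p_0-\epsilon S_A\p_0$. Then $\nabla h_\epsilon(\p_1)=-S_A\p_0$ and $T(\p_1)=\epsilon(\p_1-S_A^2\p_0)$. Strong monotonicity and (\ref{eq:solver}) show that $\|\p\|$ and $\|\nabla h_\epsilon(\p)\|$ are $O(\|\p_0\|+\|\w\|)$, with constants depending only on $\|A\|$. The proximal point $\p'=\p-\epsilon\nabla h_\epsilon(\p)$ satisfies
\[
\epsilon\big(\w-\p-S_A\nabla h_\epsilon(\p)\big)\in\partial h(\p')+S_A\p' .
\]
This is (\ref{eq:kkt}) up to a residual $O(\epsilon(\|\p_0\|+\|\w\|))$.

\paragraph{The schemes.}
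A \emph{scheme} knows $\y$, $P$ and $\sigma$, and may use independent randomness. It makes a sequence of calls of two kinds.
\begin{itemize}
\item In a \emph{product call} it chooses $\p=(\u,\z)$ itself.
\item In a \emph{convex call} it chooses $f$ and $g$, and $\p$ is produced by (\ref{eq:solver}).
\end{itemize}
In both cases it receives the exact real vectors $\u$, $\z$, $A\u$ and $A^T\z$. Each choice, and the final output $\hat\x$, may be any measurable function of what has been seen. For a convex call this means that $\nabla\Phi(\p)$ is jointly measurable in the past and $\p$.

A lower bound for this solver rules out every performance guarantee that tolerates solver residuals of the above size. We will allow $\epsilon$ to be as small as $\exp(-e^{cn})$. One convex call can thus solve a badly conditioned least squares problem, a task that in general takes a linear number of products \cite{BHSW20}.

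\subsection{Large-scale schemes}\label{sec:large}

The large-scale CLuP of \cite{Sto20} uses only product calls, and so does AMP. We recall the state evolution theorem \cite[Theorem 1]{BM11}. For any fixed Lipschitz functions $\eta_0,\eta_1,\dots$, the $t$-th AMP iterate costs at most $2t$ product calls, and its $\delta^2$ converges in probability to $e^{(t)}$, where
\[
e^{(0)}=\mE X^2,\qquad e^{(t+1)}=\mE\Big(\eta_t\big(X+\sqrt{(\sigma^2+e^{(t)})/\alpha}\,N\big)-X\Big)^2 .
\]
Lipschitz functions approximate the posterior mean in $L^2$. So $e^{(t)}$ can be made arbitrarily close to the $t$-th iterate of $F$ started at $\mE X^2$. These iterates decrease to $e_{amp}$, which gives the following known result.

\begin{theorem}[Achievability \cite{DMM09,BM11}]\label{thm:amp}
In the model (\ref{eq:model}), for every $\gamma>0$ there is a scheme that makes a number of product calls independent of $n$ and satisfies $\mP(\delta^2\le e_{amp}+\gamma)\to1$.
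\end{theorem}

\subsection{Analytical foundation}\label{sec:found}

In this section $P$ is assumed to have an everywhere positive density. Section \ref{sec:smooth} removes the assumption. We also allow \emph{generalized} convex calls, in which $\Phi$ in (\ref{eq:solver}) is any strongly convex function with Lipschitz gradient. Nothing in this section depends on $\epsilon$ or on the conditioning of $\Phi$.

Fix $B>0$ and let $Q$ be $P$ conditioned on $[-B,B]$. Put
\[
F_B(e)=P([-B,B])\,M_Q\Big(\frac\alpha{\sigma^2+e}\Big).
\]
Fix $K$ such that, with probability tending to one,
\begin{equation}\label{eq:K}
\|\x_{sol}\|\le K\sqrt n,\qquad\|\y\|\le K\sqrt n,\qquad2\|A\|\le K .
\end{equation}
Constants $C$ depend only on $P,\alpha,\sigma,B,K$. For a subspace $U$, let $\Pi_U$ and $\Pi_U^\perp$ be the projections onto $U$ and $U^\perp$. Write
\[
e(\x,U)=\|\Pi_U^\perp\x\|^2/n,\qquad e(U)=e(\x_{sol},U).
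\]

Consider a scheme with at most $q$ calls, where $q\ge1$. We condition on its own randomness, though not on the solver's. The \emph{transcript} $\tau$ consists of $\y$ and all the answers. Let $U$ and $Z$ be the spans of the vectors $\u$ and $\z$ in the transcript. The matrix
\[
A_\tau=A\Pi_U+\Pi_ZA\Pi_U^\perp
\]
is a function of $\tau$. The matrices that reproduce the observed products form the affine space
\[
{\cal A}_\tau=\{A_\tau+G:\ G=\Pi_Z^\perp G\,\Pi_U^\perp\}.
\]
Call $\tau$ \emph{regular} if $\|\y\|\le K\sqrt n$ and $\|A_\tau\|\le K$. Under (\ref{eq:K}) the transcript of every scheme is regular.

\subsubsection{The matrix given the transcript}

Let $\mE_0$ refer to running the scheme on a \emph{fixed} vector $\y$ and a Gaussian matrix $A$. We claim that in this experiment the conditional density of $A$ given $\tau$, on ${\cal A}_\tau$, is proportional to
\begin{equation}\label{eq:cond}
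e^{-n\|A\|_F^2/2}J_\tau(A),\qquad J_\tau(A)=\prod_{\text{convex calls }t}\det(D_t+S_A),
\end{equation}
where the matrices $D_t\succ0$ are functions of $\tau$.

We argue by induction on the calls. A product call conditions on a linear function of $A$, which restricts the density to a smaller affine space. For a convex call, apply the change of variables formula to the bi-Lipschitz map $T$. Given $A$ and the past, $\p$ has density
\[
(2\pi\epsilon^2)^{-(n+m)/2}\exp\Big(-\frac{\|\nabla\Phi(\p)+S_A\p\|^2}{2\epsilon^2}\Big)\det\big(\nabla^2\Phi(\p)+S_A\big).
\]
The Hessian exists and is positive definite outside a null set that does not depend on $A$. The determinant is positive because $S_A$ is skew-symmetric. Multiply by the density of $A$ given the past, condition on $\p$, and then condition on the linear function $A\mapsto S_A\p$. The exponential factor above becomes constant and only the determinant remains. This proves (\ref{eq:cond}).

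For vectors $\ba\in\mR^m$ and $\bb\in\mR^n$, the matrix $S_{\ba\bb^T}$ has rank at most two. Consequently, for any fixed $A$ and $\bb$,
\begin{equation}\label{eq:deg}
\ba\mapsto J_\tau(A+\ba\bb^T)\quad\mbox{is a positive polynomial of degree at most }2q .
\end{equation}
This is the only property of $J_\tau$ that we use.

\subsubsection{The likelihood of the signal}

Return to the model (\ref{eq:model}), and let $\phi_\sigma$ be the density of $\sigma\v$. The joint law of $(\x_{sol},A,\y)$ has density $\phi_\sigma(\y-A\x)$ with respect to the product of $P^{\otimes n}$, the law of $A$, and Lebesgue measure. Hence the posterior of $\x_{sol}$ given $\tau$ is proportional to
\[
L_\tau(\x)P^{\otimes n}(d\x),\qquad L_\tau(\x)=\mE_0[\phi_\sigma(\y-A\x)\,|\,\tau].
\]
Let $L^0_\tau$ be the same conditional expectation with $J_\tau$ replaced by $1$ in (\ref{eq:cond}). In that case $G\x\sim{\cal N}(0,e\,\Pi_Z^\perp)$, where $e=e(\x,U)$. With $\br=\y-A_\tau\x$ and $m'=m-\dim Z$ we get
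\begin{equation}\label{eq:L0}
\log L^0_\tau(\x)=\mathrm{const}-\frac{m'}2\log(\sigma^2+e)-\frac{\|\Pi_Z\br\|^2}{2\sigma^2}-\frac{\|\Pi_Z^\perp\br\|^2}{2(\sigma^2+e)} .
\end{equation}
We now show that for regular $\tau$, for $\|\x\|\le(K+B)\sqrt n$ and for $q\le n/C$,
\begin{equation}\label{eq:LL0}
|\log L_\tau(\x)-\log L_\tau^0(\x)|\le q\log(Cn/q).
\end{equation}

If $e=0$ the two likelihoods are equal. Otherwise let $\bb$ be the unit vector along $\Pi_U^\perp\x$, and put $\ba=\sqrt nG\bb$, so that $G\x=\sqrt e\,\ba$. Without the factor $J_\tau$, the vector $\ba$ is standard normal in $Z^\perp$ and independent of $G-G\bb\bb^T$. By (\ref{eq:deg}), averaging $J_\tau$ over the latter matrix leaves a positive polynomial $j(\ba)$ of degree at most $2q$. Completing the square gives
\[
\frac{L_\tau(\x)}{L^0_\tau(\x)}=\frac{\int j\,d\mu_1}{\int j\,d\mu_0},\qquad
\mu_0={\cal N}(0,\Pi_Z^\perp),\quad
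\mu_1={\cal N}\Big(\frac{\sqrt e\,\Pi_Z^\perp\br}{\sigma^2+e},\ \frac{\sigma^2}{\sigma^2+e}\Pi_Z^\perp\Big).
\]
The mean of $\mu_1$ has squared norm at most $Cn$, and its variance factor lies in $[1/C,1]$. So the R\'enyi divergences between $\mu_0$ and $\mu_1$, in both directions, are at most $Cn$ for all orders in $[1,1+1/C]$. Equivalently, for $\{\mu,\mu'\}=\{\mu_0,\mu_1\}$ and $\nu\ge C$,
\[
\|d\mu'/d\mu\|_{L^{\nu/(\nu-1)}(\mu)}\le\exp(Cn/\nu).
\]
Gaussian hypercontractivity \cite[Theorem 5.10]{Jan97} gives $\|j\|_{L^\nu(\mu)}\le(\nu-1)^q\|j\|_{L^2(\mu)}$ for $\nu\ge2$. The case $\nu=4$, together with $\|j\|_2\le\|j\|_1^{1/3}\|j\|_4^{2/3}$, gives $\|j\|_2\le9^q\|j\|_1$. By H\"older's inequality,
\[
\int j\,d\mu'\le(9\nu)^q\exp(Cn/\nu)\int j\,d\mu .
\]
Taking $\nu=n/q$ proves (\ref{eq:LL0}).

Next we linearize (\ref{eq:L0}). The space $W=U+A^TZ$ is determined by $\tau$, has dimension at most $2q$, and contains the rows of $A_\tau$. Put
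\[
\omega(\x)=\Big(\frac{\Pi_W\x}{\sqrt n},\frac{\|\x\|^2}n\Big),\qquad
\Omega=\{(\omega_1,\omega_2)\in W\times\mR:\ \|\omega_1\|^2\le\omega_2\le(K+B)^2\}.
\]
Substituting $e=\omega_2-\|\Pi_U\omega_1\|^2$ and $\br=\y-\sqrt nA_\tau\omega_1$ in (\ref{eq:L0}) writes $\log L_\tau^0(\x)$ as $nH(\omega(\x))$. The set $\Omega$ is convex and $e\ge0$ on it. For regular $\tau$, the gradient and the Hessian of $H$ therefore have norm at most $C$ on $\Omega$. The last term of (\ref{eq:L0}) is nondecreasing in $e$, so
\begin{equation}\label{eq:slope}
-2\frac{\partial H}{\partial\omega_2}\le\frac{m/n}{\sigma^2+e}.
\end{equation}

Let $\eta\in(0,1)$ be a small constant. Assume that $n$ is large and that $q/n$ is small enough in terms of $\eta$. Then $2q+1\le\eta n$, the right side of (\ref{eq:LL0}) is at most $\eta n$, and $\Omega$ has an $\eta$-net of size at most $e^{\eta n}$. To a net point $\bar\omega\in\Omega$ attach
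\[
\lambda=\sqrt n\,\nabla_{\omega_1}H(\bar\omega)\in\mR^n,\qquad s=-2\,\partial_{\omega_2}H(\bar\omega).
\]
Then $\|\lambda\|^2\le Cn$ and $|s|\le C$. Define $\Delta(\x)=\log L_\tau(\x)-\lambda^T\x+\frac s2\|\x\|^2$. By Taylor's theorem there is a number $\Delta_0$ such that
\begin{equation}\label{eq:taylor}
|\Delta(\x)-\Delta_0|\le Cn\|\omega(\x)-\bar\omega\|^2+\eta n\qquad\mbox{whenever }\|\x\|\le(K+B)\sqrt n .
\end{equation}

\subsubsection{The posterior is locally a product}

For real $l$ and $s$, let $Q_{l,s}$ be the probability law proportional to $e^{l\xi-s\xi^2/2}Q(d\xi)$. Fix a regular $\tau$ and a net point $\bar\omega$. Write $Q_i=Q_{\lambda_i,s}$ and $I(\x)=\{i:|\x_i|\le B\}$.

Let $a>0$, and let $\eta$ be small enough in terms of $a$. We claim that for any fixed measurable functions $\varphi_i:[-B,B]\to[-1,1]$, the posterior probability of the event
\begin{equation}\label{eq:local}
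\|\x\|\le K\sqrt n,\qquad\|\omega(\x)-\bar\omega\|\le\eta,\qquad
\sum_{i\in I(\x)}\Big(\varphi_i(\x_i)-\int\varphi_i\,dQ_i\Big)\ge an
\end{equation}
is at most $e^{-3\eta n}$.

To see this, given $\x$, form a set $R$ by keeping each element of $I(\x)$ independently with probability $\sqrt\eta$. Obtain $\x'$ from $\x$ by redrawing each coordinate $i\in R$ from $Q_i$. The posterior is proportional to $e^\Delta\pi$, where $\pi(d\x)=e^{\lambda^T\x-s\|\x\|^2/2}P^{\otimes n}(d\x)$ is a $\sigma$-finite product measure. Its $i$-th factor, restricted to $[-B,B]$, is a multiple of $Q_i$. Also $I(\x')=I(\x)$. So when $\x$ has measure $\pi$, the measure of $(\x,R,\x')$ is symmetric in $\x$ and $\x'$.

Set $\psi_i=a(\varphi_i-\int\varphi_i\,dQ_i)-a^2/2$. Hoeffding's lemma gives $\int e^{\psi_i}dQ_i\le1$. Define
\[
\Xi(\x)=\mE_{R,\x'}\exp\Big(\Delta(\x')-\Delta(\x)+\sum_{i\in R}\psi_i(\x_i)\Big).
\]
By the symmetry, the posterior mean of $\Xi$ equals the posterior mean of $\mE_{R,\x'}\exp\sum_{i\in R}\psi_i(\x_i')$. It is therefore at most $1$.

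Now let $\x$ satisfy (\ref{eq:local}). Then $\|\x'\|\le(K+B)\sqrt n$. The coordinates of $\x'-\x$ are independent and bounded by $2B$, and their means are bounded by $2B\sqrt\eta$. Hence
\[
\mE\|\Pi_W(\x'-\x)\|^2\le4B^2(\eta n+2q),\qquad
\mE(\|\x'\|^2-\|\x\|^2)^2\le B^4(\eta n^2+n).
\]
Thus $\mE\|\omega(\x')-\bar\omega\|^2\le C\eta$. Jensen's inequality and (\ref{eq:taylor}) give
\[
\log\Xi(\x)\ge\tfrac12\sqrt\eta\,a^2n-C\eta n\ge3\eta n .
\]
Markov's inequality proves the claim.

\subsubsection{Only the Gaussian channel averages to the prior}

So far the numbers $\lambda_i$ could have any empirical distribution. The next observation identifies it. Suppose that a probability law $\mu$ on $\mR$ and a number $s$ satisfy
\begin{equation}\label{eq:avg}
\int Q_{l,s}\,\mu(dl)=Q .
\end{equation}
Let $\tilde\mu(dl)=\mu(dl)/\int e^{l\xi-s\xi^2/2}Q(d\xi)$. Since $Q$ has a positive density on $[-B,B]$, equation (\ref{eq:avg}) says that
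\[
\int e^{l\xi}\,\tilde\mu(dl)=e^{s\xi^2/2}
\]
for almost every $\xi\in(-B,B)$. The left side is convex in $\xi$, hence finite and continuous on this interval. So the identity holds on the whole interval. It follows that $\tilde\mu$ is a probability law, that $s\ge0$, and that $\tilde\mu={\cal N}(0,s)$. Therefore $\mu$ is the law of $sX+\sqrt sN$ with $X\sim Q$, and $Q_{l,s}$ is the corresponding posterior. In particular, $\int\Var(Q_{l,s})\mu(dl)=M_Q(s)$.

Compactness gives an approximate version. For all $C_0,\gamma>0$ there are $k_0$ and $a_0>0$ with the following property. If $|s|\le C_0$, if $\int l^2\mu(dl)\le C_0$, and if the first $k_0$ moments of the two sides of (\ref{eq:avg}) differ by at most $a_0$, then
\begin{equation}\label{eq:rigid}
\int\Var(Q_{l,s})\,\mu(dl)\ge M_Q(\max\{s,0\})-\gamma/4 .
\end{equation}
Otherwise, take counterexamples with $k_0\to\infty$ and $a_0\to0$. Along a subsequence, $s$ converges and $\mu$ converges weakly. All moments of $Q_{l,s}$ are bounded continuous functions of $(l,s)$. The limit would then satisfy (\ref{eq:avg}) and contradict the identity just proved.

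The four steps combine as follows.

\begin{theorem}[What a transcript can reveal]\label{thm:step}
In the model (\ref{eq:model}), let $P$ have an everywhere positive density, and let $B,\gamma>0$. There are $c_1>0$ and events ${\cal G}_n$, determined by $(\x_{sol},A,\v)$ and with $\mP({\cal G}_n)\to1$, such that the following holds for all large $n$. Every scheme with at most $c_1n$ product or generalized convex calls, with span $U$ and output $\hat\x$, satisfies
\[
\mP\Big({\cal G}_n\cap\big\{e(U+\mR\hat\x)<F_B(e(U))-\gamma\big\}\Big)\le e^{-c_1n}.
\]
\end{theorem}

\begin{proof}
Choose $C_0$ larger than the above bounds on $|s|$ and on $2\|\lambda\|^2/(nP([-B,B]))$. Take $k_0,a_0$ as in (\ref{eq:rigid}). Then choose $a$, $\eta$ and $c_1$ sufficiently small, in this order. Let ${\cal G}_n$ be the event on which:
\begin{itemize}
\item the bounds (\ref{eq:K}) hold;
\item the set $I=I(\x_{sol})$ has $|I|/n$ within $a$ of $P([-B,B])$;
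\item the first $k_0$ empirical moments of $(\x_{sol,i})_{i\in I}$ are within $a_0/2$ of those of $Q$.
\end{itemize}
Then $\mP({\cal G}_n)\to1$ by the law of large numbers.

For a regular $\tau$, take an $\eta\sqrt n$-net of the ball of radius $K\sqrt n$ in $U+\mR\hat\x$, of size at most $e^{\eta n}$. For a point $\bb$ of this net, let $\bar\bb$ be $\bb$ with its entries clipped to $[-B,B]$. For each $\bar\omega$, apply the bound on (\ref{eq:local}) to the tests
\[
\varphi_i(\xi)=\pm(\xi/B)^j\quad(j\le k_0),\qquad\qquad\varphi_i(\xi)=-(\xi-\bar\bb_i)^2/(4B^2).
\]
The union of these events has posterior probability at most $e^{\eta n}(2k_0+e^{\eta n})e^{-3\eta n}\le e^{-c_1n}$.

Suppose that ${\cal G}_n$ holds and that $\x_{sol}$ lies outside this union. Choose $\bar\omega$ within $\eta$ of $\omega(\x_{sol})$, and let $\mu$ be the empirical law of $(\lambda_i)_{i\in I}$. The first family of tests shows that (\ref{eq:rigid}) applies. Choose $\bb$ within $\eta\sqrt n$ of the projection of $\x_{sol}$ onto $U+\mR\hat\x$. The second family gives
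\[
e(U+\mR\hat\x)+\eta^2\ \ge\ \frac1n\sum_{i\in I}(\x_{sol,i}-\bar\bb_i)^2\ \ge\ \frac{|I|}n\int\Var(Q_{l,s})\,\mu(dl)-4B^2a .
\]
By (\ref{eq:slope}), $s\le\alpha/(\sigma^2+e(U))+C\eta$ for large $n$. The function $M_Q$ is decreasing and uniformly continuous on bounded intervals. So (\ref{eq:rigid}) yields $e(U+\mR\hat\x)\ge F_B(e(U))-\gamma$. Averaging over $\tau$ and over the scheme's randomness completes the proof.
\end{proof}

\subsection{The ultimate performance}\label{sec:ult}

\subsubsection{A convex program cannot jump}\label{sec:jump}

Keep the assumption of a positive density, and suppose that $F_B(e_0)>e_0$ for some $e_0\ge0$. Apply Theorem \ref{thm:step} with $\gamma_0=(F_B(e_0)-e_0)/2$. Since $F_B$ is nondecreasing, each scheme with at most $c_1n$ calls satisfies
\begin{equation}\label{eq:gap}
e(U)\ge e_0\quad\Longrightarrow\quad e(U+\mR\hat\x)\ge e_0+\gamma_0
\end{equation}
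on ${\cal G}_n$, outside an event of probability $e^{-c_1n}$. With $\hat\x=0$, this excludes $e(U)$ from the interval $[e_0,e_0+\gamma_0)$.

Consider now a scheme as in Section \ref{sec:basic} with $q\le c_1n$ calls, and let $U_t$ be its span after $t$ calls. We show by induction that $e(U_t)\ge e_0$ for all $t$. The argument uses (\ref{eq:gap}) for a fixed list of auxiliary schemes, which we count at the end.

For $t=0$ we have $e(U_0)\to\mE X^2\ge F_B(e_0)>e_0$ in probability. Suppose that $e(U_t)\ge e_0$. If the next call is a product call at $(\u,\z)$, apply (\ref{eq:gap}) to the scheme that stops after $t$ calls and outputs $\u$.

Suppose instead that the next call is convex, with $\Phi$, $T$ and $\w$ as in (\ref{eq:solver}). Let $\Pi(\u,\z)=(\Pi_{U_t}^\perp\u,0)$, and identify the range of $\Pi$ with $U_t^\perp$. For $\theta\ge0$ define $\p_\theta$ and $\bb_\theta$ by
\begin{equation}\label{eq:ridge}
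T(\p_\theta)+\theta\,\Pi\p_\theta=\epsilon\w,\qquad\bb_\theta=\Pi\p_\theta .
\end{equation}
This is the generalized call with $\Phi(\p)+\frac\theta2\|\Pi\p\|^2$ in place of $\Phi$. It enlarges the span to $U_t+\mR\bb_\theta$, and $\theta=0$ is the actual call. The ridge acts only on the new component of $\u$, which makes the estimates below independent of the size of that component.

We use the following elementary fact. If $\bb,\bb'\in U_t^\perp$ and $\|\bb-\bb'\|\le\zeta\|\bb'\|$ with $\zeta<1$, then either both vectors vanish or the sine of their angle is at most $\zeta$. The projections onto their spans then differ by at most $\zeta$ in norm. With $\zeta=\min\{1/2,\gamma_0/K^2\}$, we get on ${\cal G}_n$
\begin{equation}\label{eq:angle}
|e(U_t+\mR\bb)-e(U_t+\mR\bb')|\le\zeta K^2\le\gamma_0 .
\end{equation}

\paragraph{Along the path.}
Subtract the equations (\ref{eq:ridge}) for $\theta$ and $\theta'$, and take the inner product with $\p_\theta-\p_{\theta'}$. Strong monotonicity gives
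\[
(\epsilon+\theta)\|\bb_\theta-\bb_{\theta'}\|\le|\theta'-\theta|\,\|\bb_{\theta'}\| .
\]
On the grid $\theta_j=\epsilon(1+\zeta)^j-\epsilon$ this becomes
\begin{equation}\label{eq:grid}
\|\bb_{\theta_j}-\bb_{\theta_{j+1}}\|\le\zeta\|\bb_{\theta_{j+1}}\| .
\end{equation}

\paragraph{At the far end.}
By strong monotonicity on the subspace $\ker\Pi=U_t\times\mR^m$, there is a unique $\p_\infty\in\ker\Pi$ for which $\bm_\infty=\epsilon\w-T(\p_\infty)$ lies in the range of $\Pi$. The equation that defines $\p_\infty$ involves $A$ only through $A\Pi_{U_t}$, which is already known. So an auxiliary scheme can draw $\w$ itself, compute $\p_\infty$, make one product call at $\p_\infty$, and output $\bm_\infty$. This call does not enlarge $U_t$. By (\ref{eq:gap}),
\begin{equation}\label{eq:end}
e(U_t+\mR\bm_\infty)\ge e_0+\gamma_0 .
\end{equation}
For $\theta>0$ put $\bm_\theta=\theta\bb_\theta=\epsilon\w-T(\p_\theta)$. On ${\cal G}_n$ the map $T$ is $L$-Lipschitz with $L=(2+K)/\epsilon$. Therefore
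\[
\frac\epsilon{L^2}\|\bm_\infty-\bm_\theta\|^2\le\epsilon\|\p_\theta-\p_\infty\|^2\le(\bm_\infty-\bm_\theta)^T(\p_\theta-\p_\infty)=\frac1\theta(\bm_\infty-\bm_\theta)^T\bm_\theta .
\]
Thus $\|\bm_\infty-\bm_\theta\|\le\zeta\|\bm_\theta\|$ once $\theta\ge L^2/(\epsilon\zeta)$. The grid passes this value at a deterministic index $j_0=O(1+\log(1/\epsilon))$.

\paragraph{Walking back.}
By (\ref{eq:end}) and (\ref{eq:angle}), the quantity $e(U_t+\mR\bb_{\theta_j})$ is at least $e_0$ for $j=j_0$. Whenever it is at least $e_0$, it is at least $e_0+\gamma_0$. This is (\ref{eq:gap}) for the scheme whose call number $t+1$ is (\ref{eq:ridge}) at $\theta_j$ and whose output is $0$. By (\ref{eq:grid}) and (\ref{eq:angle}), the quantity is then at least $e_0$ for $j-1$. Continuing down to $\theta_0=0$ gives $e(U_{t+1})\ge e_0$, which completes the induction.

A last use of (\ref{eq:gap}) gives $\delta^2(\hat\x)\ge e(U_q+\mR\hat\x)\ge e_0$. We used at most $q(j_0+3)+1$ auxiliary schemes, all with the same event ${\cal G}_n$. Hence
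\begin{equation}\label{eq:smoothcase}
\mP(\delta^2(\hat\x)<e_0)\le o(1)+O\big(n(1+\log(1/\epsilon))\big)\,e^{-c_1n},
\end{equation}
uniformly over schemes with at most $c_1n$ calls.

\subsubsection{Arbitrary priors}\label{sec:smooth}

Sparse priors have atoms, so it remains to remove the density assumption. We do this by moving a little of the noise into the signal. Let $\rho=(2+\sqrt\alpha)^2$, so that $\|A\|^2\le\rho$ with probability tending to one. For small $\kappa>0$ consider the \emph{smoothed model}
\[
\tilde\y=A\tilde\x+\tilde\sigma\v,\qquad\tilde\x=\x_{sol}+\sqrt\kappa\,\g,\qquad\tilde\sigma^2=\sigma^2-2\kappa\rho,
\]
where $\g$ is an independent standard normal vector. Its prior has an everywhere positive density.

The Taylor series of $\sqrt{2\rho-\xi}$ at $0$ converges geometrically on $[0,\rho]$. So there is a polynomial $\chi$ of degree $O(\log n)$ with $|\chi(\xi)^2-(2\rho-\xi)|\le n^{-2}$ on that interval. A scheme for the smoothed model can draw a standard normal $\g'$ and, with $O(\log n)$ product calls, form
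\[
\y'=\tilde\y+\sqrt\kappa\,\chi(AA^T)\g' .
\]
Given $(\x_{sol},A)$ with $\|A\|^2\le\rho$, the vector $\y'$ is Gaussian. Its mean is $A\x_{sol}$, and its covariance is within $\kappa n^{-2}$ of $\sigma^2I$ in operator norm. By Pinsker's inequality, $(\x_{sol},A,\y')$ is within $o(1)$ of $(\x_{sol},A,\y)$ in total variation. Thus any scheme for (\ref{eq:model}) can be run inside the smoothed model, at the price of $O(\log n)$ extra calls.

Let $\tilde F_B$ be the function $F_B$ of the smoothed model. If $\pm B$ are not atoms of $P$, its conditioned prior converges weakly on $[-B,B]$ as $\kappa\to0$. With $s=\alpha/(\sigma^2+e)$, dominated convergence gives
\[
\lim_{\kappa\to0}\tilde F_B(e)=\int_\mR\ \min_b\int_{-B}^B(\xi-b)^2\,\frac{\exp(-(y-\sqrt s\,\xi)^2/2)}{\sqrt{2\pi}}\,P(d\xi)\ dy .
\]
As $B\to\infty$, the inner minimum increases to the corresponding minimum for the integral over $\mR$. By monotone convergence, along such values of $B$,
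\begin{equation}\label{eq:lim}
\lim_{B\to\infty}\lim_{\kappa\to0}\tilde F_B(e)=F(e).
\end{equation}
We can now state the main result.

\begin{theorem}[CLuP-type schemes -- ultimate performance]\label{thm:main}
Consider the model (\ref{eq:model}) with $\alpha,\sigma>0$ and any $P$ of finite positive variance. For every $\gamma>0$ there is $c=c(P,\alpha,\sigma,\gamma)>0$ such that
\[
\lim_{n\to\infty}\ \sup\ \mP\big(\delta^2(\hat\x)<e_*-\gamma\big)=0 .
\]
The supremum is over all schemes of Section \ref{sec:basic} with at most $cn$ calls, and over all solver precisions $\epsilon\in[\exp(-e^{cn}),1]$. For all but countably many $\sigma$, the bound is matched by Theorem \ref{thm:amp}.
\end{theorem}

\begin{proof}
Choose $e_0\ge0$ with $e_0>e_*-\gamma/2$ and $F(e_0)>e_0$. By (\ref{eq:lim}) there are $B$ and $\kappa$ with $\tilde F_B(e_0)>e_0$ and $4\sqrt{\kappa e_0}<\gamma/2$. Let $c_1$ be the constant of Section \ref{sec:jump} for this smoothed model, and set $c=c_1/2$.

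Run the given scheme on $\y'$. The total number of calls is at most $c_1n$ for large $n$. By (\ref{eq:smoothcase}), $\|\hat\x-\tilde\x\|^2\ge e_0n$ with probability $1-o(1)$. Also $\|\tilde\x-\x_{sol}\|\le2\sqrt{\kappa n}$ with probability $1-o(1)$. Together these give $\delta^2(\hat\x)\ge e_0-4\sqrt{\kappa e_0}>e_*-\gamma$. The total variation bound transfers this conclusion from $\y'$ to $\y$. The last assertion follows from the remark after (\ref{eq:estar}).
\end{proof}

\noindent\textbf{Remark} (\emph{positive noise is needed}): If $\sigma=0$ and $P$ has finite support, one row of $A$ and the matching entry of $\y$ determine $\x_{sol}$ almost surely. One call then suffices. In what follows $n\to\infty$ before $\sigma\to0$, as in \cite{Sto20}.

\subsection{Ideal ML}\label{sec:ideal}

Fix $\beta\in(0,1)$. Let ${\cal P}_\beta$ be the set of finite-variance laws with $P(\{0\})\ge1-\beta$. Define
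\[
\alpha_c(P)=\sup_{s>0}sM_P(s),\qquad\alpha_{ult}=\sup_{P\in{\cal P}_\beta}\alpha_c(P)=\sup_{P\in{\cal P}_\beta}M_P(1).
\]
The last equality follows by rescaling $P$. Both numbers are known as thresholds of AMP \cite{KMSSZ12,DJM13}. What Theorem \ref{thm:main} adds is that no other scheme improves on them. Since $\alpha_w$ is the minimax risk of soft thresholding over ${\cal P}_\beta$ \cite{DMM11}, we have $\alpha_{ult}\le\alpha_w$.

\begin{theorem}[Achieving the ideal ML -- exact threshold]\label{thm:ideal}
Consider the model (\ref{eq:model}). In (a) and (b) let $P(\{0\})=1-\beta$.
\begin{enumerate}
\item[(a)] If $\alpha>\max\{\beta,\alpha_c(P)\}$, then $\limsup_{\sigma\to0}e_{amp}/\sigma^2\le\beta/(\alpha-\beta)$. So, in the low-noise limit, a number of calls independent of $n$ does at least as well as the ideal ML.
\item[(b)] If $\alpha<\alpha_c(P)$, there is $e_0>0$ such that $e_*>e_0$ for every $\sigma>0$. So, at each noise level, reaching $\delta^2\le e_0$ takes $\Omega(n)$ calls in the sense of Theorem \ref{thm:main}. In contrast, for every $\alpha>\beta$ the exact ML has $\delta\le C(\alpha,\beta)\,\sigma$ with probability tending to one.
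\item[(c)] Let $\sigma>0$ and $0<d<\min\{\alpha,\alpha_{ult}\}$. There is $c>0$ such that, for every sequence of schemes with at most $cn$ calls and precision $\epsilon\ge\exp(-e^{cn})$, some deterministic $\beta n$-sparse signals give
\[
\mP\Big(\delta^2\ge\sigma^2\frac d{\alpha-d}\Big)\to1 .
\]
Conversely, if $\alpha>\alpha_{ult}$, then $e_{amp}\le\sigma^2\alpha_{ult}/(\alpha-\alpha_{ult})$ for every $P\in{\cal P}_\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $s=\alpha/(\sigma^2+e_{amp})$. The equation $e_{amp}=M_P(s)$ is equivalent to
\begin{equation}\label{eq:fp}
e_{amp}=\sigma^2\frac{sM_P(s)}{\alpha-sM_P(s)} .
\end{equation}
This gives the converse part of (c).

(a) By (\ref{eq:fp}), $e_{amp}=O(\sigma^2)$, so $s\to\infty$ as $\sigma\to0$. Estimate $\sqrt sX$ by hard thresholding $\sqrt sX+N$ at a fixed level $b$. The error is at most $|N|+b$. By dominated convergence,
\[
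\limsup_{s\to\infty}sM_P(s)\le\beta+(1-\beta)\,\mE[N^2;|N|>b].
\]
Let $b\to\infty$ and use (\ref{eq:fp}) again.

(b) Choose $s$ with $sM_P(s)>\alpha$ and put $e_0=\alpha/s$. For every $\sigma>0$ we have $F(e_0)\ge M_P(s)>e_0$, and so $e_*>e_0$.

For the exact ML, condition on $\x_{sol}$ and let $k$ be its number of nonzero entries. The error $\hat\x-\x_{sol}$ lies in one of at most $2^n$ subspaces, each spanned by $\x_{sol}$ and $k$ coordinate vectors. For a unit vector $\bb$ and small $\xi>0$ we have $\mP(\|A\bb\|\le2\xi)\le(C\xi)^m$. Take a $\xi/\sqrt\rho$-net of the unit sphere in each subspace. The probability that $\|A\bb\|\le2\xi$ at some net point is at most $2^n(C/\xi)^{k+1}(C\xi)^m$. Since $\alpha>\beta$, this tends to zero for a small constant $\xi=\xi(\alpha,\beta)$. With probability tending to one we thus have $\|A\bb\|\ge\xi\|\bb\|$ on all these subspaces. Finally, the optimality of $\hat\x$ gives $\|A(\hat\x-\x_{sol})\|\le2\sigma\|\v\|$.

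(c) Put $e_0=\sigma^2d/(\alpha-d)$ and $s=\alpha/(\sigma^2+e_0)$, so that $se_0=d$. By rescaling, there is $P\in{\cal P}_\beta$ with $sM_P(s)>d$. Since $M_P(s)$ is concave in $P$, we can mix in a little more mass at $0$ and keep this inequality. Then $\x_{sol}$ is $\beta n$-sparse with probability tending to one. Also $F(e_0)>e_0$, so $e_*>e_0$. Apply Theorem \ref{thm:main}, and select a deterministic signal by averaging.
\end{proof}

The range $\beta<\alpha<\alpha_c(P)$ in (b) is nonempty for Gaussian amplitudes. For standard normal nonzero entries, revealing whether $X=0$ would give $sM_P(s)=\beta s/(1+s)$. By the law of total variance, not revealing it adds at least a constant times $s^{-1/2}$ for large $s$. This contribution comes from the outputs with $1\le|\sqrt sX+N|\le2$, on which the posterior probability of $X\ne0$ has order $s^{-1/2}$. Hence $\alpha_{ult}\ge\alpha_c(P)>\beta$.

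The resulting comparison is as follows. Each entry applies when its denominator is positive. For $\alpha\le\alpha_{ult}$ the middle entry is infinite.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{||c||c|c|c||}\hline\hline
 & ideal ML & best scheme with $o(n)$ calls & LASSO/SOCP\\\hline
worst-case $\delta^2/\sigma^2$ over ${\cal P}_\beta$ & $\beta/(\alpha-\beta)$ & $\alpha_{ult}/(\alpha-\alpha_{ult})$ & $\alpha_w/(\alpha-\alpha_w)$\\\hline\hline
\end{tabular}
\end{center}
The example of \cite{Sto20} has $\alpha=0.5$ and $\alpha_w=0.45$, so it falls under (a). Its prediction is therefore consistent with our bounds. By (c), however, no choice of penalties, radii or tilts can make the ideal ML error hold uniformly over sparse signals.

\section{Conclusion}

We determined the best error attainable in Gaussian linear regression by schemes that use $o(n)$ adaptively chosen convex programs and matrix-vector products. For all but countably many noise levels it is the error of Bayes AMP. Any larger error is reached with a bounded number of calls, and any smaller error needs a number of calls proportional to the dimension. For $\alpha>\beta$, such schemes achieve the ideal ML at low noise above $\alpha_c(P)$. Below $\alpha_c(P)$ they keep a constant error, although the error of the exact ML is $O(\sigma)$.

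The lower bound concerns the solver (\ref{eq:solver}), at up to exponentially many digits, and we have not proved it for a solver of infinite precision. It does not cover programs in which $A$ appears more than once, such as the Dantzig selector or semidefinite lifts, when they are counted as single calls. Nor does it cover algorithms with unrestricted access to the entries of $A$. These cases and non-Gaussian designs remain open.

\end{document}
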